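\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\Shuffle}{\operatorname{Shuffle}}
\newcommand{\Gate}{\operatorname{Gate}}
\newcommand{\Copy}{\operatorname{Copy}}
\newcommand{\MinMove}{\texttt{MinMove}}
\newcommand{\SoftPlan}{\texttt{SoftPlan}}

\title{Worst-Case Reassignments under Strict Fairness\\ in Coach Reservation for Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under strict first-come, first-served fairness, a railway accepts a request whenever it can be seated together with the requests already accepted, possibly after moving them between coaches. Cardonha and Raghunathan implement this rule by postponing all coach assignments. We ask how often assignments must change if they are announced at once. Consider $m\ge2$ coaches of $\omega\ge6$ seats, $N=m\omega$ seats in total, $n\ge m^{6N}$ requests, and a line with at least $n$ legs. We prove that the best deterministic policy makes $m^{\Theta(N)}\log n$ reassignments per request in the worst case. The lower bound uses only single passengers and couples. With two coaches of $\lceil\log_2 n\rceil$ seats and $n$ legs, such requests force every deterministic policy to make $\Omega(n/\log^3n)$ reassignments per request, which is nearly the cost of moving everyone at every arrival. In contrast, $O(\omega^2\log n)$ suffice for two coaches without groups. For any train and any group sizes, a randomized policy makes $O(N\log m\log^2d)$ in expectation on a line with $d$ legs, provided that the requests are fixed in advance. Our analysis also lowers the amortized number of recolorings needed to keep a growing $k$-colorable family of intervals $k$-colored from $O(k\cdot k!\sqrt n)$ to $O(k!\log n)$.
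\end{abstract}

\section{Introduction}

In the coach reservation problem (CRP) of \citet{CR}, groups of passengers ask for seats on a train, and every accepted group must ride in one coach for its whole itinerary. They compare two notions of fairness. Under first-come, first-served fairness (FCFS), assignments are final, and a request must be accepted if some coach has room for it. Under the strict version (SFCFS), a request must be accepted if room can be made by rearranging earlier requests. Their SFCFS policy records only which requests have been accepted and assigns coaches when sales close. Their experiments on the Tokaido Shinkansen line show almost no loss of revenue, and they recommend exchanging delayed assignments for the stricter rule.

The delay is inconvenient for passengers, who hold tickets without coach numbers. A natural improvement is to announce a provisional coach at the time of booking and revise it only occasionally. This article determines how far that improvement can go in the worst case. We count the \emph{reassignments} made by a policy that obeys SFCFS and maintains a feasible assignment plan at all times.

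\subsection{Technical Background and Challenges}

A single arrival can force many reassignments, because on a full train a change of coach propagates from each passenger to the next occupant of the seat. The relevant measure is therefore the average over a sequence of $n$ requests. There are no cancellations, so options only disappear over time, and one may hope that expensive arrivals are rare.

When each of $k$ coaches has one seat, the question is that of maintaining a $k$-coloring of a growing family of intervals. For this case, \citet{BDFPZ} prove an amortized upper bound of $O(k\cdot k!\sqrt n)$ and lower bounds of $\Omega(\log n)$ and, for $k=O(\sqrt n)$, $\Omega(k)$. These bounds are exponentially far apart in the number of requests and in the size of the train.

The main obstacle to a large lower bound is that every constraint must be expressed through ordinary bookings on identical coaches. In addition, a booking can never be withdrawn, so it must destroy the current plan while leaving many other plans to be destroyed later.

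\subsection{Contributions of this work}

Let the train have $m\ge2$ coaches of $\omega$ seats, let $N=m\omega$, and let the line have $d$ legs. All bounds count reassignments per request. All lower bounds assume $d\ge n$, use groups of at most two passengers, and hold on sequences in which every request is accepted.

Our main result is that every deterministic policy makes at least $m^{N/14}\log_2 n/(32N^2)$ reassignments per request when $\omega\ge6$ and $n\ge m^{6N}$ (Theorem~\ref{thm:main}). The policy that always moves as few requests as possible makes $O(m^{2N}\log n)$ (Theorem~\ref{thm:greedy}). Thus the logarithm is exact, and the dependence on the train is exact up to the constant in the exponent. For two coaches of logarithmic size, the lower bound becomes nearly linear in $n$ (Theorem~\ref{thm:linear}). A group occupies at most a fraction $\delta=2/\omega$ of a coach in these instances, so the assumption of small groups, which is central in \citet{CR}, does not help.

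The exponential cost depends on both groups and determinism. For two coaches and single passengers, the same policy makes $O(\omega^2\log n)$ reassignments per request (Theorem~\ref{thm:singles}). For arbitrary trains and groups, a randomized policy makes $O(N\log m\log^2d)$ on every sequence fixed in advance (Theorem~\ref{thm:random}). The latter bound is optimal up to one logarithmic factor when $m=2$, $\omega\ge7$, and $d=n$ is at least a fixed polynomial in $\omega$ (Theorem~\ref{thm:randomlower}). Table~\ref{tab:summary} compares the results on one family of trains.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\textbf{Policies} & \textbf{Group sizes} & \textbf{Best worst-case rate}\\ \hline
Deterministic & 1 & $O(\log^3n)$\\
Deterministic & 1 and 2 & $\Omega(n/\log^3n)$ and $O(n)$\\
Randomized & 1 and 2, or arbitrary & $\Omega(\log^2n)$ and $O(\log^3n)$
\end{tabular}
\caption{Reassignments per request for two coaches of $\lceil\log_2n\rceil$ seats and $n$ legs.}
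\label{tab:summary}
\end{table}

For interval coloring, we obtain $O(k!\log n)$ amortized recolorings (Corollary~\ref{cor:coloring}). For fixed $k$, this closes the gap between $\log n$ and $\sqrt n$.

Our upper bounds concern the number of reassignments, and we make no claim of polynomial running time. Our lower bounds need long lines and nearly full trains, so they do not conflict with the experiments of \citet{CR} on a line with four legs.

\section{Literature Review}

\citet{BL} introduced fair online seat reservation. \citet{FL} separate the acceptance decision from the seat assignment, which they postpone, and \citet{CR} study this separation for groups and coaches. \citet{BKN} allow passengers to change seats during the ride. Our changes happen during the selling horizon, and each group rides in one coach.

The closest results concern recoloring of interval graphs. Without recoloring, $3k-2$ colors are necessary and sufficient for $k$-colorable inputs \citep{KT}. Besides the bounds quoted above, \citet{BDFPZ} obtain $O(\log n)$ amortized recolorings with $2k$ colors. \citet{BZ} obtain $O(k^7\log n)$ with $k$ colors when all intervals have the same length. We know of no earlier polylogarithmic bound with $k$ colors for arbitrary intervals, and of no earlier lower bound that is exponential in the capacity. Related measures of disruption have been studied for scheduling \citep{SSS} and bipartite matching \citep{BHR}.

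Several of our ingredients are standard. Viewing a fully loaded family of intervals as a product of permutations goes back to \citet{GJMP}. An adversary that keeps forbidding the current state is familiar from metrical task systems \citep{BLS}, and merging rigid pieces in pairs is the usual way to gain a logarithmic factor in recoloring lower bounds. Section~\ref{sec:singles} uses the representation of disjoint paths by generic minors \citep{Lin}. The randomized policy adapts lazily updated exponential weights \citep{GVW} and entropic regularization on trees \citep{BCLL,CL}.

\section{Problem Description and Notation}

We write $[k]=\{1,\dots,k\}$, and $\log$ denotes the binary logarithm. The line has legs $1,\dots,d$, where $d\ge2$. The train has $m\ge2$ coaches of $\omega$ seats each, and $N=m\omega$. A \emph{request} has a positive integer group size and an itinerary, which is a nonempty set of consecutive legs. Requests of size one are \emph{singles}, and requests of size two are \emph{couples}. A \emph{plan} for a set of requests assigns each of them to a coach. It is \emph{feasible} if no coach carries more than $\omega$ passengers on any leg.

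Requests arrive one at a time. Under SFCFS, a request is accepted if and only if there is a feasible plan for it and all requests accepted earlier. Hence the accepted set depends only on the sequence, and fares play no role.

After each acceptance, a \emph{policy} announces a feasible plan for the accepted set, without knowing future requests. A \emph{reassignment} occurs whenever a request has different coaches in two consecutive plans. The \emph{rate} of a policy for $n$ requests is the maximum, over sequences of at most $n$ requests, of the total number of reassignments divided by $n$. For a randomized policy, the sequence is fixed in advance and we use the expected total. Every policy has rate at most $n/2$.

\section{Lower Bounds for Deterministic Policies}

This section first shows that singles and couples can store variables and impose constraints on them, where each constraint is switched on by one late booking. We then use these constraints to forbid the announced plans one after another.

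\subsection{Bookings that Simulate Constraints}

We build a set of requests from left to right in $N$ \emph{lanes}. Lanes only describe the instance and are not tied to seats. At the first station, one single boards in each lane. We then append operations of two kinds.
\begin{itemize}
\item $\Shuffle(S)$, for a nonempty set $S$ of lanes. At the next station, the singles in $S$ alight and a new single boards in each lane of $S$.
\item $\Gate(a,b)$, for two lanes $a$ and $b$. At the next station, the singles in $a$ and $b$ alight. One leg later, new singles board in both lanes. The gate is \emph{closed} if the instance contains a couple whose itinerary is exactly the leg in between, and \emph{open} otherwise.
\end{itemize}
All remaining singles alight one leg after the last operation. Each operation is thus preceded and followed by a leg on which all lanes hold singles. On such a leg, the \emph{color} of a lane in a plan is the coach of its single. Lemma~\ref{lem:trace} describes the feasible plans in terms of colors.

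\begin{lemma}[Colors of lanes]\label{lem:trace}
The feasible plans correspond to the sequences of colorings in which each color initially appears on $\omega$ lanes and the operations act as follows. $\Shuffle(S)$ permutes the colors on $S$ arbitrarily and preserves the others. An open $\Gate(a,b)$ acts as $\Shuffle(\{a,b\})$. A closed $\Gate(a,b)$ requires $a$ and $b$ to have the same color and changes nothing.
\end{lemma}
\begin{proof}
Every coach is full before and after each operation, and continuing passengers keep their coaches. The boarding singles must therefore take the vacated seats, and they may do so in any order. On the middle leg of a gate, the two vacated seats are the only ones not held by singles. A couple fits there if and only if they are in the same coach.
\end{proof}

A \emph{program} is a list of instructions about variables with values in $[m]$.
\begin{itemize}
\item $\mathsf{new}(x)$ creates the variable $x$, which is \emph{live} until $\mathsf{drop}(x)$ or the end of the program.
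\item $\mathsf{cover}(c,Y)$ names a value $c\in[m]$ and a nonempty set $Y$ of live variables.
\item $\mathsf{relay}(\ell)$, for a positive integer $\ell$, imposes no condition. Its purpose is to make the live variables expensive to change.
\end{itemize}
A \emph{valuation} gives one value to each variable. It \emph{satisfies} $\mathsf{cover}(c,Y)$ if some variable in $Y$ has value $c$. It is \emph{light} if, at every point of the program, each value is taken by at most $\omega-3$ live variables.

\begin{lemma}[Simulation]\label{lem:sim}
Let $\omega\ge4$, and consider a program with at most $m(\omega-3)$ live variables at every point. There is a set of singles and couples, called the \emph{base}, and one further couple for each $\mathsf{cover}$ instruction, called its \emph{trigger}, such that every feasible plan for the base induces a valuation and the following hold.
\begin{enumerate}
\item[(a)] If a plan is feasible for the base and some triggers, its valuation satisfies the corresponding instructions.
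\item[(b)] If a light valuation satisfies some $\mathsf{cover}$ instructions, there is a feasible plan for the base and their triggers.
\item[(c)] The relays own disjoint sets of base requests. If the valuations of two feasible plans differ on $j$ of the variables live at an instruction $\mathsf{relay}(\ell)$, the plans differ on at least $j\ell$ requests owned by that relay.
\item[(d)] Including triggers, there are at most $N^2$ initial requests, at most $N^2$ requests for each $\mathsf{new}$ or $\mathsf{cover}$, and $(m+1)p\ell$ for each $\mathsf{relay}(\ell)$ with $p$ live variables. There are no others, and the number of legs is at most the number of requests.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition the lanes into $m$ lists of $\omega$ lanes, and place a closed gate between every two consecutive lanes of each list. In a feasible plan, each list then fills one coach. Choose a \emph{reference lane} $\rho_c$ from the $c$-th list. The reference lanes have distinct colors. The other lanes initially form the \emph{pool}. For lanes $a$ and $e$ outside the pool, let $\Copy(a,e)$ consist of a shuffle of the pool together with $a$, followed by a closed $\Gate(a,e)$. After it, $a$ has the color of $e$.

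We translate the instructions in order.
\begin{itemize}
\item For $\mathsf{new}(x)$, shuffle the pool, remove one lane from it, and give that lane to $x$. For $\mathsf{drop}(x)$, return the lane to the pool.
\item For $\mathsf{cover}(c,\{y_1,\dots,y_p\})$, remove two work lanes $a,b$ from the pool and perform $\Copy(a,y_1)$. For $i=2,\dots,p$, perform $\Copy(b,y_i)$ and $\Shuffle(\{a,b\})$. Then perform $\Copy(b,\rho_c)$, append an open $\Gate(a,b)$, and return $a,b$ to the pool. The trigger is the couple that closes this last gate.
\item For $\mathsf{relay}(\ell)$ with $p$ live variables, apply the one-lane operation $\Shuffle(\{e\})$ exactly $\ell$ times to the lane $e$ of each live variable, and $p\ell$ times to each reference lane. The relay owns the singles that board at these shuffles.
\end{itemize}
At least $N-m-m(\omega-3)=2m$ lanes are neither reference lanes nor lanes of live variables, so the required lanes exist.

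Reference lanes and lanes of live variables take part only in closed gates and one-lane shuffles. By Lemma~\ref{lem:trace}, their colors are constant. We define the value of $x$ as the index $c$ for which the lane of $x$ has the color of $\rho_c$.

For (a), just before the last gate of a $\mathsf{cover}$ instruction, lane $a$ has the color of some $y_i$ and lane $b$ has the color of $\rho_c$. The trigger forces these colors to agree.

For (b), give the $c$-th list color $c$ and proceed from left to right. In a $\Copy$, the lanes left out of the shuffle are the reference lanes, the live variables, and the other work lane. By lightness, at most $1+(\omega-3)+1<\omega$ of them have any given color. Every color therefore occurs among the shuffled lanes and can be moved to the lane that needs it. The same count lets $\mathsf{new}(x)$ give $x$ its prescribed value. At each $\Shuffle(\{a,b\})$, exchange the two colors if $b$ has color $c$. If the instruction is satisfied, $a$ ends with color $c$, so the last gate may be closed.

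For (c), suppose first that the two plans give the same colors to the reference lanes. Then $j$ variable lanes have different colors, and the relay owns $\ell$ singles in each. Otherwise some reference lane has different colors, and the relay owns $p\ell\ge j\ell$ singles in it.

For (d), a shuffle of $S$ adds $|S|$ requests and one leg. A gate adds three requests, counting its couple, and two legs. The initial part has at most $4N\le N^2$ requests, and a $\mathsf{new}$ has at most $N$. A $\mathsf{cover}$ on $p\le N-6$ variables has at most
\[
(p+1)(N+3)+2(p-1)+3\le(p+1)(N+5)\le N^2. \qedhere
\]
\end{proof}

In our sequences, the base arrives first, in any order. To \emph{activate} an instruction is to issue its trigger. A subset of a set with a feasible plan also has a feasible plan. By Lemma~\ref{lem:sim}(b), every request is therefore accepted as long as some light valuation satisfies all activated instructions.

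\subsection{Excluding One State}

A \emph{block} consists of $m$ variables and, for each $c\in[m]$, a $\mathsf{cover}$ instruction requiring one of them to equal $c$. These instructions are always activated immediately after the base. From then on, the variables of a block form a permutation of $[m]$. A \emph{register} consists of $h$ blocks, so it has $Q=(m!)^h$ possible \emph{states}. Each state takes each value exactly $h$ times.

Let $x=(x_i)$ list the variables of one or more registers, and let $z=(z_i)$ be a possible joint state. The \emph{test} for $z$ creates variables $a_1,\dots,a_{m-1}$, lists the instructions
\[
\mathsf{cover}\bigl(c,\ \{a_1,\dots,a_{m-1}\}\cup\{x_i:z_i\ne c\}\bigr),\qquad c\in[m],
\]
and then drops $a_1,\dots,a_{m-1}$. Activating the test means activating these $m$ instructions. Lemma~\ref{lem:test} shows that this forbids exactly one state.

\begin{lemma}[Exclusion]\label{lem:test}
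If $x=z$, the test for $z$ cannot be satisfied. If $x\ne z$, it can be satisfied with distinct values of $a_1,\dots,a_{m-1}$.
\end{lemma}
\begin{proof}
If $x=z$, no $x_i$ with $z_i\ne c$ equals $c$, so the $m-1$ new variables would have to take all $m$ values. If $x_i\ne z_i$ for some $i$, then $x_i$ satisfies the instruction for $c=x_i$, and the new variables can take the other $m-1$ values.
\end{proof}

When checking lightness, we also give distinct values to the variables of each inactive test. A test thus adds at most one live variable of each value.

\subsection{Two Small Coaches}

One register already shows that the trivial bound on the rate can be nearly optimal.

\begin{theorem}\label{thm:linear}
Let $m=2$, $\omega=\lceil\log n\rceil$, and $d\ge n$. Every deterministic policy has rate $\Omega(n/\log^3n)$, even on sequences of singles and couples that are all accepted.
\end{theorem}
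\begin{proof}
Let $h$ be the largest integer with $8\cdot2^hN^2\le n/2$. For large $n$, we have $1\le h\le\omega-4$ and $Q=2^h=\Theta(n/\log^2n)$. The program creates one register, lists the tests for all $Q$ states, and ends with $\mathsf{relay}(\ell)$ for $\ell=\lfloor n/(12h)\rfloor$. At most $2h+1\le2(\omega-3)$ variables are live at any point. By Lemma~\ref{lem:sim}(d), the number of requests is at most
\[
(1+4h+3Q)N^2+6h\ell\le 8QN^2+n/2\le n.
\]

After the base and the triggers of the blocks, we repeat the following step $Q-1$ times: read the state of the register in the announced plan and activate its test. Some state is never excluded, and $h+1\le\omega-3$, so all requests are accepted. By Lemmas~\ref{lem:sim}(a) and~\ref{lem:test}, each step changes the state. By Lemma~\ref{lem:sim}(c), it causes at least $\ell$ reassignments. The total is at least $(Q-1)\ell=\Omega(n^2/\log^3n)$. Since the policy is deterministic, this procedure defines one fixed sequence.
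\end{proof}

\subsection{Arbitrary Trains}

A register cannot be used again once its states have been excluded. To gain a factor $\log n$, we instead exclude pairs of states of neighboring registers, until each of the two determines the other. The two then act as a single register that still has $Q$ states and is twice as expensive to change.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $\omega\ge6$, and $d\ge n\ge m^{6N}$. Every deterministic policy has rate at least
\[
\frac{m^{N/14}}{32N^2}\,\log n,
\]
even on sequences of singles and couples that are all accepted.
\end{theorem}
\begin{proof}
Let $h=\lfloor(\omega-4)/2\rfloor\ge\omega/7$. Since $m^{m/2}\le m!\le m^m$, the number of states satisfies $m^{N/14}\le Q\le m^{N/2}$, and $Q\ge2$. Let $\ell=2Q^2N$, and let $B=2^D$ be the largest power of two with $4Q^2N^3B\le n$. As $8N^3\le4^N$, we have $8Q^2N^3\le m^{3N}\le\sqrt n$. Hence
\begin{equation}\label{eq:size}
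D\ge\tfrac12\log n\qquad\text{and}\qquad B\ell\ge\frac{n}{4N^2}.
\end{equation}

\emph{The program.} Create a register $x^1$ and append $\mathsf{relay}(\ell)$. For $i=1,\dots,B-1$, create a register $x^{i+1}$, list the tests for all $Q^2$ joint states of $(x^i,x^{i+1})$, drop $x^i$, and append $\mathsf{relay}(\ell)$. We call these tests \emph{junction} $i$. The variables live at the $i$-th relay are exactly those of $x^i$, and at most $m(2h+1)\le m(\omega-3)$ variables are live at any point.

A register contributes at most $2mhN^2\le N^3$ requests, a junction at most $2mQ^2N^2\le Q^2N^3$, and a relay at most $N^2\ell=2Q^2N^3$. With the initial requests, the total is at most $4Q^2N^3B\le n$.

\emph{The sequence.} Identify the states with $\mathbb Z_Q$. The pairs of states are partitioned into the $Q$ perfect matchings $\{(z,z+u):z\in\mathbb Z_Q\}$, one for each $u\in\mathbb Z_Q$. After the base and the triggers of the blocks, we proceed in rounds $j=1,\dots,D$. Round $j$ handles, one at a time, the $B/2^j$ junctions whose index is an odd multiple of $2^{j-1}$.

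To handle junction $i$, we repeat the following step $Q-1$ times: read $(x^i,x^{i+1})$ in the announced plan and activate its test. At least one of the $Q$ matchings contains none of these $Q-1$ pairs. We choose such a matching and activate all remaining tests for pairs outside it. The junction is now \emph{locked}: in every feasible plan, each of $x^i$ and $x^{i+1}$ determines the other.

At all times, the pairs whose tests are entirely inactive contain a perfect matching at every junction. Choosing $x^1$ arbitrarily and following these matchings gives, by Lemma~\ref{lem:test}, a valuation that satisfies all activated instructions. It is light because $2h+1\le\omega-3$. All requests are therefore accepted.

\emph{The cost.} When junction $i$ is handled in round $j$, the $2^{j-1}$ registers ending with $x^i$ are joined by locked junctions, and so are the $2^{j-1}$ registers starting with $x^{i+1}$. Each of the $Q-1$ steps changes $x^i$ or $x^{i+1}$, and hence all $2^{j-1}$ registers on that side. By Lemma~\ref{lem:sim}(c), the step causes at least $2^{j-1}\ell$ reassignments. Summing over steps, junctions, and rounds, and using~\eqref{eq:size}, we obtain at least
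\[
\frac{D(Q-1)B\ell}{2}\ \ge\ \frac{Q\,n\log n}{32N^2}\ \ge\ \frac{m^{N/14}\,n\log n}{32N^2}
\]
reassignments.
\end{proof}

\begin{remark}[Adaptive requests]
Both proofs use only the announced plans. Their bounds therefore also hold for every run of a randomized policy if requests may depend on earlier announcements.
\end{remark}

\section{A Matching Deterministic Policy}

This section shows that Theorem~\ref{thm:main} is tight up to the constant in the exponent, and that couples are essential to it when there are two coaches.

\subsection{Description of the Algorithm}

After each acceptance, \MinMove{} announces a feasible plan that requires the fewest reassignments, with ties broken arbitrarily. It solves the same feasibility problem as the SFCFS policy of \citet{CR}, with the number of changes added as an objective.

\subsection{Analysis of \MinMove}

Add two legs $0$ and $d+1$ that no request uses, and give each leg $N$ numbered \emph{slots}. When a request of size $q$ is accepted, it receives the $q$ lowest unused slots on each of its legs. Slots never change hands and do not depend on the policy.

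A \emph{seating} of a leg maps its slots to coaches, with exactly $\omega$ slots per coach. For legs $a<b$, a sequence $(\sigma_a,\dots,\sigma_b)$ of seatings is \emph{consistent} if, for every accepted request, it maps all slots of that request on these legs to one coach. Let $\Rel(a,b)$ be the set of pairs $(\sigma_a,\sigma_b)$ that are the ends of a consistent sequence. This set can only shrink when a request is accepted. Lemma~\ref{lem:charge} charges reassignments to these changes.

\begin{lemma}[Local repairs]\label{lem:charge}
If each set $\Rel(a,b)$ changes at most $K$ times during a sequence of at most $n$ requests, then \MinMove{} makes at most $(N+2K)\,n\,(1+\log n)$ reassignments.
\end{lemma}
\begin{proof}
Let $\R(a,b)$ be the set of requests that are eventually accepted and whose legs all lie strictly between $a$ and $b$. For the analysis only, we build a binary tree with root $(0,d+1)$. If $\R(a,b)$ is nonempty, let $c$ be the first leg such that more than half of its requests have their last leg at or before $c$. Then $a<c<b$. We call $c$ the \emph{middle leg} of $(a,b)$ and give this node the children $(a,c)$ and $(c,b)$. Each child has at most half of the requests of its parent, and the sets on one level are disjoint. Hence
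\begin{equation}\label{eq:tree}
\sum_v|\R(v)|\le n(1+\log n).
\end{equation}

Consider the acceptance of a request $r$. The nodes $v$ with $r\in\R(v)$ form a path from the root, and $r$ uses the middle leg of the last one. Extend the previous plan to seatings $\sigma_0,\dots,\sigma_{d+1}$ by mapping unused slots to the coaches with empty seats. Before $r$ is accepted, $(\sigma_a,\sigma_b)\in\Rel(a,b)$ for all $a<b$. Call a node $(a,b)$ on the path \emph{repairable} if this remains true afterward. The root is repairable, since a feasible plan including $r$ exists and no request uses the two added legs.

If $(a,b)$ is repairable, take a consistent sequence with ends $\sigma_a$ and $\sigma_b$. Assign the accepted requests of $\R(a,b)$ according to it, and leave all others in place. Any other request that uses a leg between $a$ and $b$ also uses $a$ or $b$, so the sequence agrees with its present coach. The new plan is therefore feasible on legs $a,\dots,b$, and it is unchanged elsewhere. Thus \MinMove{} makes at most $|\R(a,b)|$ reassignments at this arrival.

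Charge the arrival to the deepest repairable node $v$. Either $r$ uses the middle leg of $v$, which happens for at most $N$ accepted requests, or $\Rel$ has just changed at a child of $v$, which happens at most $2K$ times. The result follows from~\eqref{eq:tree}.
\end{proof}

Counting the seatings now gives a bound for all trains.

\begin{theorem}\label{thm:greedy}
Let $W=N!/(\omega!)^m\le m^N$. On every line and for all group sizes, \MinMove{} has rate at most $(N+2W^2/m!)(1+\log n)$.
\end{theorem}
\begin{proof}
Each leg has $W$ seatings, so $|\Rel(a,b)|\le W^2$. The set is invariant under renaming the coaches. Every orbit has $m!$ elements, because a seating uses every coach. Each change removes at least one orbit, so Lemma~\ref{lem:charge} applies with $K=W^2/m!$.
\end{proof}

\begin{corollary}\label{cor:coloring}
Suppose that $n$ real intervals arrive one at a time and that no point lies in more than $k\ge2$ of them. A deterministic algorithm that knows $k$ can maintain a proper $k$-coloring with at most $(k+2\cdot k!)(1+\log n)$ amortized recolorings.
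\end{corollary}
\begin{proof}
Recolor as few intervals as possible at each arrival. This rule needs no knowledge of future endpoints. For the analysis, take as legs all endpoints and the open gaps between consecutive endpoints, and apply Theorem~\ref{thm:greedy} with $m=k$ and $\omega=1$.
\end{proof}

\subsection{Two Coaches without Groups}\label{sec:singles}

With two coaches and only singles, $\Rel(a,b)$ may still be exponentially large. However, it cannot lose its elements a few at a time.

\begin{theorem}\label{thm:singles}
If $m=2$ and all requests are singles, \MinMove{} has rate at most $(N+2N^2)(1+\log n)$ on every line.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:charge}, it suffices to show that $\Rel(a,b)$ changes at most $N^2$ times. Identify a seating with the set of $\omega$ slots that it maps to the first coach. For $a\le t<b$, define an $N\times N$ matrix $M_t$ as follows. If an accepted request holds slot $i$ on leg $t$ and slot $j$ on leg $t+1$, call $(i,j)$ a \emph{link}, set entry $(i,j)$ to $1$, and set the rest of row $i$ and column $j$ to $0$. All other entries of these matrices are distinct indeterminates. A sequence $(A_a,\dots,A_b)$ of seatings is consistent exactly when $i\in A_t\Leftrightarrow j\in A_{t+1}$ for every $t$ and every link $(i,j)$ of $M_t$.

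Let $M=M_a\cdots M_{b-1}$. We claim that $(A,A')\in\Rel(a,b)$ if and only if the minor $\det M[A,A']$ is a nonzero polynomial. If it is nonzero, the Cauchy--Binet formula gives sets $A=A_a,\dots,A_b=A'$ of size $\omega$ with $\det M_t[A_t,A_{t+1}]\ne0$ for all $t$. None of these submatrices has a zero row or column, so the sequence is consistent. Conversely, given a consistent sequence, the links of $M_t$ extend to a permutation of $[N]$ that maps $A_t$ onto $A_{t+1}$. Choose the indeterminates so that each $M_t$ is the matrix of this permutation. Then $\det M[A,A']=\pm1$, which proves the claim.

Let $V\subseteq\mathbb C^{N\times N}$ be the Zariski closure of the set of values of $M$. It is nonempty and irreducible, being the closure of a polynomial image of an affine space. By the claim, $V$ determines $\Rel(a,b)$. Accepting a request only replaces some indeterminates by $0$ or $1$, so the new variety is contained in the old one. If $\Rel(a,b)$ changes, the containment is strict. A proper closed subset of an irreducible variety has smaller dimension, and $0\le\dim V\le N^2$. There are thus at most $N^2$ changes.
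\end{proof}

\section{Randomized Policies}

A sequence fixed in advance cannot aim at the state that a randomized policy has chosen. This section uses that observation to remove the exponential dependence on $N$, and then bounds the remaining room for improvement.

\subsection{Description of the Algorithm}

\SoftPlan{} uses a fixed binary tree whose nodes are intervals of legs. The root is $[d]$. Each nonempty node has a median leg, and its children $v^-$ and $v^+$ are the possibly empty intervals on the two sides of that leg. There are $H=\lfloor\log d\rfloor+1$ levels of nonempty nodes.

Let $\R_v$ be the set of currently accepted requests with itineraries inside $v$. Let $J_v\subseteq\R_v$ contain those that use its median leg, so $|J_v|\le N$. The sets $J_v$ partition the accepted requests. Let $T_v$ be the smallest power of two that is at least $\max(1,|\R_v|)$.

Let $\kappa$ be a nonnegative matrix of residual capacities, indexed by coaches and legs. For an assignment $x\in[m]^{J_v}$, write $\kappa-x$ for the capacities left after seating $J_v$ according to $x$. Set $F_v=0$ if $v$ is empty. Otherwise, with $e^{-\infty}=0$, define
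\begin{align*}
f_v(\kappa,x)&=\begin{cases}F_{v^-}(\kappa-x)+F_{v^+}(\kappa-x)&\text{if }\kappa-x\ge0,\\ \infty&\text{otherwise,}\end{cases}\\
F_v(\kappa)&=-T_v\ln\Bigl(m^{-|J_v|}\sum_{x\in[m]^{J_v}}e^{-f_v(\kappa,x)/T_v}\Bigr).
\end{align*}
The two children use disjoint legs. By induction, $F_v(\kappa)\ge0$, and $F_v(\kappa)$ is finite exactly when $\R_v$ can be seated within $\kappa$. In that case, we define a distribution $P_v(\kappa)$ on plans for $\R_v$ that respect $\kappa$. Draw $x$ with probability
\begin{equation}\label{eq:gibbs}
p(x)=m^{-|J_v|}\,e^{(F_v(\kappa)-f_v(\kappa,x))/T_v},
\end{equation}
and then draw independently from $P_{v^-}(\kappa-x)$ and $P_{v^+}(\kappa-x)$.

Let $F$ and $P$ denote these objects at the root when all capacities equal $\omega$. After an acceptance, \SoftPlan{} takes a coupling of the old and new distributions $P$ that minimizes the expected number of reassignments. It draws the new plan from this coupling, conditional on its current plan. On a fixed sequence, its plan always has the current distribution $P$.

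\subsection{Analysis of \SoftPlan}

Consider the acceptance of a request $r$, and use primes for the quantities after it. We first check that the functions $F_v$ can only grow.

\begin{lemma}[Monotonicity]\label{lem:mono}
For all $v$ and $\kappa$, we have $F'_v(\kappa)\ge F_v(\kappa)$.
\end{lemma}
\begin{proof}
The formula for $F_v$ is nondecreasing in each $f_v(\kappa,x)$. It is also nondecreasing in $T_v$, because $e^{-F_v}$ is the power mean with exponent $1/T_v$ of the numbers $e^{-f_v(\kappa,x)}$. The first fact shows by induction that reducing $\kappa$ cannot decrease $F_v(\kappa)$.

We now use induction from the leaves. If $r\notin J'_v$, then $f'_v(\kappa,x)\ge f_v(\kappa,x)$ for all $x$. If $r\in J'_v$, each $x$ has $m$ extensions $x'$ to $J'_v$, and each satisfies $f'_v(\kappa,x')\ge f_v(\kappa,x)$ because $\kappa-x'\le\kappa-x$. The normalization $m^{-|J'_v|}$ averages over these extensions. Since $T'_v\ge T_v$, the result follows in both cases.
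\end{proof}

Call $v$ \emph{reset} if $r\in J'_v$ or $T'_v\ne T_v$. Let $E_v$ be the sum of $|\R_u|$ over the reset nodes $u$ in the subtree of $v$, including $v$. Let $H_v$ be the number of levels of nonempty nodes in that subtree. Lemma~\ref{lem:couple} pays for reassignments with the growth of $F_v$.

\begin{lemma}[Cost per arrival]\label{lem:couple}
If $F'_v(\kappa)<\infty$, there is a coupling of $P_v(\kappa)$ and $P'_v(\kappa)$ under which the expected number of requests of $\R_v$ with different coaches is at most
$H_v\bigl(F'_v(\kappa)-F_v(\kappa)\bigr)+E_v$.
\end{lemma}
\begin{proof}
We use induction on $H_v$, the empty case being trivial. By Lemma~\ref{lem:mono}, $\Delta=F'_v(\kappa)-F_v(\kappa)\ge0$. If $v$ is reset, any coupling works, because $|\R_v|\le E_v$.

Otherwise $J_v$ and $T=T_v$ are unchanged. For each $x$ with $p'(x)>0$, let $\xi(x)=f'_v(\kappa,x)-f_v(\kappa,x)\ge0$. By~\eqref{eq:gibbs},
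\begin{equation}\label{eq:ratio}
p'(x)=p(x)\,e^{(\Delta-\xi(x))/T}.
\end{equation}
Couple the two assignments of $J_v$ so that both equal $x$ with probability $\min(p(x),p'(x))$. By~\eqref{eq:ratio}, this is at least $e^{-\Delta/T}p'(x)$, so they disagree with probability at most $\Delta/T$. On disagreement, complete the two plans independently. Since $|\R_v|\le T$, this case contributes at most $\Delta$ to the expectation.

On agreement at $x$, which has probability at most $p'(x)$, apply the induction hypothesis to both children with capacities $\kappa-x$. The conditional expectation is at most $(H_v-1)\xi(x)+E_v$. Finally, relative entropy is nonnegative, so~\eqref{eq:ratio} gives
\[
0\le T\sum_{x:p'(x)>0}p'(x)\ln\frac{p'(x)}{p(x)}=\Delta-\sum_{x:p'(x)>0}p'(x)\,\xi(x).
\]
The total expectation is therefore at most $\Delta+(H_v-1)\Delta+E_v$.
\end{proof}

Theorem~\ref{thm:random} sums this estimate over all arrivals.

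\begin{theorem}\label{thm:random}
For all trains and group sizes, \SoftPlan{} has rate at most
\[
2NH^2\ln m+(N+2)H=O(N\log m\log^2d)
\]
on sequences fixed in advance.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:couple} at the root for every acceptance. Initially $F=0$, so the first terms sum to $H$ times the final value of $F$. In the rest of the proof, all sets have their final values. In particular, $\sum_v|\R_v|\le nH$.

For any $x$, keeping one term of the sum gives $F_v(\kappa)\le f_v(\kappa,x)+T_v|J_v|\ln m$. We apply this at every node along one feasible plan. As $T_v\le2|\R_v|$ whenever $J_v$ is nonempty, we obtain
\[
F\le\sum_vT_v|J_v|\ln m\le2NnH\ln m.
\]

A node $v$ is reset at most $N$ times through the growth of $J_v$, each time at a cost of at most $|\R_v|$. Its other resets occur when its current number of requests is a power of two, so together they cost at most $2|\R_v|$. All resets therefore cost at most $(N+2)nH$.
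\end{proof}

\subsection{A Lower Bound for Two Coaches}

For $m=2$ and $d=n$, Theorem~\ref{thm:random} gives a rate of $O(\omega\log^2n)$. To show that at most one logarithm can be saved, we restrict the registers to an error-correcting code and lock each junction one random bit at a time.

\begin{theorem}\label{thm:randomlower}
There is an absolute constant $C$ such that, for $m=2$, $\omega\ge7$, and $d\ge n\ge C\omega^8$, every randomized policy has rate $\Omega(\omega\log n)$, even on sequences of singles and couples that are all accepted.
\end{theorem}
\begin{proof}
Let $h=\lfloor(\omega-5)/2\rfloor\ge\omega/8$. By the Gilbert--Varshamov bound \citep{Var}, there is an absolute constant $\gamma>0$ and a linear code $\mathcal X\subseteq\mathbb F_2^h$ of dimension $s\ge\gamma h$ whose nonzero words have at least $\gamma h$ nonzero entries. Order the coordinates so that projection onto the first $s$ is a bijection from $\mathcal X$ to $\mathbb F_2^s$.

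For $m=2$, a block equals $(1,2)$ or $(2,1)$ and encodes one bit. Each of the two literals of that bit is true exactly when the corresponding variable equals $1$. A clause is thus one instruction $\mathsf{cover}(1,Y)$, and a linear equation in at most three bits takes at most four clauses. A parity check on a register can be written as $O(h)$ such equations by introducing blocks for its partial sums. At most two of these blocks are live together.

Use the program of Theorem~\ref{thm:main} with $\ell=\omega^3$ and two changes. First, each register is followed by the at most $h$ parity checks that define $\mathcal X$. Second, junction $i$ consists of the clauses for the equations $x^i_t+x^{i+1}_t=\beta$, for all bit positions $t\in[s]$ and $\beta\in\mathbb F_2$. At most $2h+2\le\omega-3$ blocks are live at any point. By Lemma~\ref{lem:sim}(d), there are $O(\omega^4)$ requests per register. We can therefore take $B=2^D=\Theta(n/\omega^4)$ registers, and $D\ge\frac12\log n$ if $C$ is large enough.

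Issue the base and activate the blocks and parity checks. Then handle the junctions in the same order as before. At junction $i$, for $t=1,\dots,s$, toss a fair coin $\beta$ and activate $x^i_t+x^{i+1}_t=\beta$. The $s$ coins determine a unique word $u^i\in\mathcal X$, and the junction ends locked by $x^{i+1}=x^i+u^i$. Taking $x^1=0$ and the correct partial sums gives a light valuation satisfying all activated instructions, so all requests are accepted.

Each coin is independent of the plan announced before it, so that plan violates the new equation with probability $1/2$. In round $j$, a violation changes all $2^{j-1}$ registers on one side of the junction, each by a nonzero word of $\mathcal X$. By Lemma~\ref{lem:sim}(c), it causes at least $2^{j-1}\gamma h\ell$ reassignments. The expected total is at least
\[
D\cdot\frac s2\cdot\frac B2\cdot\gamma h\ell=\Omega(n\,\omega\log n).
\]
The distribution of the sequence does not depend on the policy, so some fixed sequence attains this expectation.
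\end{proof}

\section{Conclusions and Future Work}

We have bounded the worst-case cost of replacing the delayed assignments of \citet{CR} with provisional ones while keeping strict fairness. On long lines, the cost for deterministic policies is exponential in the number of seats as soon as couples are allowed, and it can approach the cost of reseating the whole train at every arrival. Randomization reduces it to a polynomial in the number of seats and the logarithm of the number of legs, provided that demand does not react to the announcements.

Three questions remain. We do not know whether a deterministic policy has rate polynomial in $N$ and $\log n$ when there are three or more coaches and no groups; this includes the dependence on $k$ in Corollary~\ref{cor:coloring}. A logarithmic factor separates Theorems~\ref{thm:random} and~\ref{thm:randomlower}. Finally, our lower bounds rely on the obligation to sell the very last seat, and it would be useful to know how quickly they weaken when a few seats per coach may be held back.

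\begin{thebibliography}{99}

\bibitem[Bernstein et~al.(2019)]{BHR}
A.~Bernstein, J.~Holm, and E.~Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. \emph{Journal of the ACM}, 66(5), 2019.

\bibitem[Borodin et~al.(1992)]{BLS}
A.~Borodin, N.~Linial, and M.~E. Saks. An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM}, 39(4), 1992.

\bibitem[Bosek et~al.(2020)]{BDFPZ}
B.~Bosek, Y.~Disser, A.~E. Feldmann, J.~Pawlewicz, and A.~Zych-Pawlewicz. Recoloring interval graphs with limited recourse budget. In \emph{Proceedings of SWAT}, 2020.

\bibitem[Bosek and Zych-Pawlewicz(2022)]{BZ}
B.~Bosek and A.~Zych-Pawlewicz. Dynamic coloring of unit interval graphs with limited recourse budget. In \emph{Proceedings of ESA}, 2022.

\bibitem[Boyar et~al.(2004)]{BKN}
J.~Boyar, S.~Krarup, and M.~N. Nielsen. Seat reservation allowing seat changes. \emph{Journal of Algorithms}, 52(2), 2004.

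\bibitem[Boyar and Larsen(1999)]{BL}
J.~Boyar and K.~S. Larsen. The seat reservation problem. \emph{Algorithmica}, 25(4), 1999.

\bibitem[Bubeck et~al.(2019)]{BCLL}
S.~Bubeck, M.~B. Cohen, J.~R. Lee, and Y.~T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In \emph{Proceedings of SODA}, 2019.

\bibitem[Cardonha and Raghunathan(2024)]{CR}
C.~Cardonha and A.~U. Raghunathan. Coach reservation for groups requests. arXiv:2410.23542, 2024.

\bibitem[Coester and Lee(2019)]{CL}
C.~Coester and J.~R. Lee. Pure entropic regularization for metrical task systems. In \emph{Proceedings of COLT}, 2019.

\bibitem[Frederiksen and Larsen(2003)]{FL}
J.~S. Frederiksen and K.~S. Larsen. Online seat reservations via offline seating arrangements. In \emph{Proceedings of WADS}, 2003.

\bibitem[Garey et~al.(1980)]{GJMP}
M.~R. Garey, D.~S. Johnson, G.~L. Miller, and C.~H. Papadimitriou. The complexity of coloring circular arcs and chords. \emph{SIAM Journal on Algebraic and Discrete Methods}, 1(2), 1980.

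\bibitem[Geulen et~al.(2010)]{GVW}
S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In \emph{Proceedings of COLT}, 2010.

\bibitem[Kierstead and Trotter(1981)]{KT}
H.~A. Kierstead and W.~T. Trotter. An extremal problem in recursive combinatorics. \emph{Congressus Numerantium}, 33, 1981.

\bibitem[Lindstr\"om(1973)]{Lin}
B.~Lindstr\"om. On the vector representations of induced matroids. \emph{Bulletin of the London Mathematical Society}, 5, 1973.

\bibitem[Sanders et~al.(2009)]{SSS}
P.~Sanders, N.~Sivadasan, and M.~Skutella. Online scheduling with bounded migration. \emph{Mathematics of Operations Research}, 34(2), 2009.

\bibitem[Varshamov(1957)]{Var}
R.~R. Varshamov. Estimate of the number of signals in error correcting codes. \emph{Doklady Akademii Nauk SSSR}, 117, 1957.

\end{thebibliography}
\end{document}
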